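\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\tZ}{\tilde{\mathsf{Z}}}
\newcommand{\CS}{C_{\mathrm{S}}}
\newcommand{\tCS}{\tilde{C}_{\mathrm{S}}}
\newcommand{\CNI}{C_{\mathrm{S}}^{\mathrm{NI}}}
\newcommand{\RS}{R_{\mathrm{S}}}
\newcommand{\RNI}{R_{\mathrm{S}}^{\mathrm{NI}}}
\newcommand{\aS}{\alpha_{\mathrm{S}}}
\newcommand{\JGK}{J_{\mathrm{GK}}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}

\title{Two-Sided Duality for\\ Compressed Secret Key Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{The Case of Finite Linear Sources}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Chan's duality theorem says that a secret key of rate $k$ obtained from compressed sources of joint entropy $\alpha$ can also be obtained by public discussion of total rate $\alpha-k$. The reverse direction was conjectured for finite linear sources and has been proved for hypergraphical ones. Without helpers or wiretapper's side information, it is shown here to hold for every finite linear source with $m$ users up to a factor of $m-1$: any key rate $k$ achievable at discussion rate $R$, by a possibly interactive, randomized and non-linear scheme, is achievable after linear compression to joint entropy $k+(m-1)R$. The factor can be removed for three users, where the trade-off is given in closed form, and for finite linear sources with an omniscient user or a primitive symmetry group. It cannot be removed in general, even if the discussion is required to be non-interactive. For a ternary linear source with five users, two simultaneous messages do strictly better than every compressed secret key agreement scheme, linear or not.
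\end{abstract}

\section{Introduction}

In secret key agreement, users who observe correlated sources talk over a public channel in order to share a key about which their messages reveal almost nothing. The two-user problem is due to Maurer~\cite{maurer} and to Ahlswede and Csisz\'ar~\cite{ac}. Csisz\'ar and Narayan~\cite{cn} found the secrecy capacity for any number of users when the discussion is free. Much less is known about the largest key rate $\CS(R)$ achievable with total discussion rate $R$.

Chan~\cite{chan17} approached this problem through \emph{compressed secret key agreement}, where each user first compresses its own source and the joint entropy rate of the outputs is limited to $\alpha$. The resulting capacity $\tCS(\alpha)$ obeys the duality
\[
\tCS(\alpha)\le \CS(\alpha-\tCS(\alpha)).
\]
Thus a good compression gives a good discussion scheme. The inequality does not say whether a good discussion scheme gives a good compression.

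For general sources it need not, as a variant of the opening example of~\cite{chan17} illustrates. Let user~$1$ observe $N$ independent uniform bits, and let user~$2$ observe a uniform address together with the bit stored there. Announcing the address costs $\log_2N$ bits and yields one key bit. On the other hand, the $N$ cyclic shifts of an address sequence select disjoint sets of bits and have the same distribution. Hence at most a fraction $1/N$ of the entropy kept by user~$1$ is information about user~$2$'s source, and one key bit requires $\alpha\ge N$.

For \emph{finite linear sources}, whose components are linear functions of a uniform vector, it was conjectured in~\cite[Section~6]{chan17} that the duality is tight. This was proved there for the pairwise independent network. The conjecture also holds at zero discussion rate, by the result of Chan, Mukherjee, Kashyap and Zhou~\cite{zero}. Chan, Kashyap, Vippathalla and Zhou~\cite{oneshot} proved a one-shot version for keys of maximum length, assuming that the discussion is linear. The closest result to the present work is that of Chan~\cite{chan19}, who settled the conjecture for all hypergraphical sources by a single-letter converse. That paper also shows that the converse is loose for a finite linear source with five users, and leaves the conjecture open for this larger class.

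The objective of this work is to supply the missing direction for all finite linear sources, with no restriction on the discussion. There are three results.
\begin{enumerate}
\item With $m$ users, $\tCS(\CS(R)+(m-1)R)\ge\CS(R)$ for all $R\ge0$ (Theorem~\ref{thm:reverse}). The factor does not depend on the field or on the dimension of the source.
\item The factor $m-1$ can be replaced by $1$ if $m=3$, if some user observes the entire source, or if the symmetry group of the source is primitive (Theorem~\ref{thm:exact}). None of these classes is contained in the hypergraphical model.
\item The conjecture is false for five users over $\FF_3$ (Theorem~\ref{thm:strict}). It is false even in the weaker form where $\CS(R)$ is defined with non-interactive discussion, so the loss is caused by the compression step itself.
\end{enumerate}

The problem is formulated in Section~\ref{sec:problem}, and the tools needed are collected in Section~\ref{sec:prelim}. Section~\ref{sec:converse} reduces the converse of~\cite{chan19} to a statement about subspaces. The main results are proved in Section~\ref{sec:results}, and Section~\ref{sec:conclusion} discusses what remains open.

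\section{Problem Formulation}
\label{sec:problem}

The model is that of~\cite{chan17}. There is a set $V$ of $m\ge2$ users, all of whom must obtain the key, and the wiretapper observes only the discussion. A scheme for the discrete memoryless source $\rv Z_V=(\rv Z_i\mid i\in V)$ has the following phases.
\begin{description}
\item[Observation and randomization:] User $i$ observes $n$ samples $\rv Z_i^n$ and a private random variable $\rv U_i$. The $\rv U_i$ are independent of each other and of the source.
\item[Source compression:] User $i$ computes a finitely valued function $\tZ_i$ of $(\rv U_i,\rv Z_i^n)$.
\item[Public discussion:] In round $t$, a user $i_t$ broadcasts a finitely valued function $\rv F_t$ of $\tZ_{i_t}$ and the earlier messages $\rv F^{t-1}$. The discussion $\rv F=(\rv F_t)_t$ is \emph{non-interactive} if no message depends on the earlier ones.
\item[Key generation:] Each user $i$ recovers a key $\rv K$ from $(\tZ_i,\rv F)$ with vanishing error probability, and $\log|K|-H(\rv K|\rv F)=o(n)$. Here $K$ is the key alphabet, and the key rate is $\liminf\frac1n\log|K|$.
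\end{description}

The \emph{compressed secrecy capacity} $\tCS(\alpha)$ is the supremum of key rates subject to $\limsup\frac1nH(\tZ_V)\le\alpha$. The \emph{constrained secrecy capacity} $\CS(R)$ is the supremum when compression is omitted, i.e., $\tZ_i=(\rv U_i,\rv Z_i^n)$, and the alphabet $F$ of the discussion satisfies $\limsup\frac1n\log|F|\le R$. Both functions tend to the unconstrained capacity $\CS(\infty)$, and the smallest arguments at which they reach it are denoted by $\aS$ and $\RS$. Interaction is always allowed in $\CS$ and $\RS$. Their non-interactive counterparts are written $\CNI$ and $\RNI$.

\begin{definition}
Let $\rv X$ be uniform on $\FF_q^d$. For a subspace $L$ of linear forms on $\FF_q^d$, let $\rv X[L]$ be the list of values of these forms at $\rv X$. A \emph{finite linear source} is a source of the form $\rv Z_i=\rv X[L_i]$, $i\in V$.
\end{definition}

Write $L_C:=\sum_{i\in C}L_i$, and assume without loss of generality that $L_V$ is the space of all linear forms. Logarithms are to base $q$, so $H(\rv Z_C)=\dim L_C$. Mutual information is written $I(\cdot\wedge\cdot)$. The G\'acs--K\"orner common information of the source is $\JGK=\dim\bigcap_{i\in V}L_i$.

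\begin{definition}
A source satisfies the \emph{reverse duality with factor $g\ge1$} if
\begin{equation}
\tCS\bigl(\CS(R)+gR\bigr)\ge\CS(R)\qquad\text{for all }R\ge0. \label{eq:reverse}
\end{equation}
\end{definition}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Secrecy capacity and duality}

For a source with a finite alphabet, $\CS(\infty)$ is the multivariate mutual information~\cite{cn,cz}
\begin{equation}
I(\rv Z_V):=\min_{\cP}\frac{\sum_{C\in\cP}H(\rv Z_C)-H(\rv Z_V)}{|\cP|-1}, \label{eq:mmi}
\end{equation}
where $\cP$ ranges over the partitions of $V$ into at least two blocks.

The following facts are taken from~\cite{chan17}. The functions $\CS$ and $\tCS$ are continuous, non-decreasing and concave, and $\tCS(\alpha)\le\alpha$. By \cite[Proposition~2]{chan17},
\begin{equation}
\tCS(\alpha)=\sup\lim_{n\to\infty}\tfrac1nI(\tZ_V), \label{eq:ML}
\end{equation}
the supremum being over the compressions that meet the entropy limit $\alpha$. The duality theorem \cite[Theorem~1]{chan17} states that
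\begin{subequations}
\label{eq:duality}
\begin{align}
\aS&\ge\RS+\CS(\infty), \label{eq:dual:a}\\
\tCS(\alpha)&\le\CS(\alpha-\tCS(\alpha))\qquad\text{for all }\alpha\ge0. \label{eq:dual:b}
\end{align}
\end{subequations}
As noted in its proof, it also holds with $\RNI$ and $\CNI$ on the right.

For finite linear sources, $\CS(0)=\JGK$ by \cite[Theorem~4.2]{zero}. Hence \eqref{eq:dual:b} is trivially strict for $\alpha<\JGK$, and tightness refers to $\alpha\ge\JGK$.

\begin{proposition}
\label{pro:basic}
If a finite linear source satisfies \eqref{eq:reverse}, then $\aS\le g\RS+\CS(\infty)$ and $\CNI(gR)\ge\CS(R)$ for all $R\ge0$. If $g=1$, then \eqref{eq:dual:a} is an equality, and so is \eqref{eq:dual:b} for all $\alpha\ge\JGK$.
\end{proposition}

\begin{proof}
The claims about $\aS$ follow from \eqref{eq:reverse} at $R=\RS$. The claim about $\CNI$ follows from the non-interactive form of \eqref{eq:dual:b} at $\alpha=\CS(R)+gR$.

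Now let $g=1$ and $\alpha\ge\JGK$. Put $k:=\tCS(\alpha)$, $R:=\alpha-k$ and $k^*:=\CS(R)$, and suppose that $k^*>k$. By \eqref{eq:reverse} and concavity, $k\ge\frac{k+R}{k^*+R}\,k^*$, which forces $R=0$. Then $k=\alpha\ge\JGK=k^*$, a contradiction.\qed
\end{proof}

\subsection{Linear compression and connected sets}

A \emph{linear compression} is a family of subspaces $\rv T_i\subseteq L_i$ that are functions of a finitely valued time-sharing variable $\rv Q$. Each value of $\rv Q$ is used on a fraction of the samples equal to its probability, and on those samples user $i$ keeps $\rv X[\rv T_i]$. Put
\[
\rv T_C:=\sum_{i\in C}\rv T_i,\qquad \rho(C):=\EE\dim\rv T_C .
\]
Then $\frac1nH(\tZ_C)\to\rho(C)$, and $\rho$ is submodular.

Fix a key rate $k\ge0$ and put $\bar\rho(C):=\rho(C)-k$. Call a non-empty set $C\subseteq V$ \emph{connected} if
\[
\sum_{B\in\cB}\bar\rho(B)\ge\bar\rho(C)\qquad\text{for every partition $\cB$ of $C$.}
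\]
Singletons are connected. By \eqref{eq:mmi} and \eqref{eq:ML},
\begin{equation}
V\text{ connected}\quad\Longrightarrow\quad\tCS(\rho(V))\ge k. \label{eq:achieve}
\end{equation}
Connected sets are a form of the clusters studied in~\cite{cluster}, and the next lemma uses the same kind of submodularity argument.

\begin{lemma}
\label{lem:conn}
\begin{enumerate}
\item[(a)] A connected set remains connected when the $\rv T_i$ are enlarged.
\item[(b)] The union of two intersecting connected sets is connected.
\item[(c)] Let $\cP$ partition $V$ into at least two connected sets, with $\sum_{C\in\cP}\bar\rho(C)\ge\bar\rho(V)$. Then some union of two or more blocks of $\cP$ is connected.
\end{enumerate}
\end{lemma}

\begin{proof}
For a partition $\cB$ of $C$, the number $\sum_{B\in\cB}\dim\rv T_B-\dim\rv T_C$ is the dimension of the kernel of the addition map on $\bigoplus_{B\in\cB}\rv T_B$. This kernel grows with the summands, which proves (a).

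Given a non-empty $D\subseteq V$, let $\cB^*$ be a partition of $D$ that minimizes $\sum_B\bar\rho(B)$ and, subject to this, has the fewest blocks. We claim that every connected $C\subseteq D$ lies within one block of $\cB^*$. Let $B_1,\dots,B_s$ be the blocks that meet $C$, and let $B$ be their union. Adding them to $C$ one at a time, submodularity gives
\[
\rho(B)-\rho(C)\le\sum_{t=1}^s\bigl[\rho(B_t)-\rho(B_t\cap C)\bigr].
\]
Together with $\bar\rho(C)\le\sum_t\bar\rho(B_t\cap C)$, this yields $\bar\rho(B)\le\sum_t\bar\rho(B_t)$. Merging the $B_t$ does not increase the sum, so $s=1$. In particular, $\cB^*=\{D\}$ if $D$ is the union of two intersecting connected sets, which proves (b).

For (c), choose an inclusion-minimal $\cS\subseteq\cP$ with $|\cS|\ge2$ whose union $D$ satisfies $\sum_{C\in\cS}\bar\rho(C)\ge\bar\rho(D)$. By the claim, each block of $\cB^*$ is a union of members of $\cS$. If $|\cB^*|\ge2$, the minimality of $\cS$ gives $\bar\rho(B)\ge\sum_{C\in\cS:\,C\subseteq B}\bar\rho(C)$ for every $B\in\cB^*$. Summing, $\sum_{B\in\cB^*}\bar\rho(B)\ge\bar\rho(D)$. This is also true if $\cB^*=\{D\}$, so $D$ is connected.\qed
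\end{proof}

\section{A Converse in Terms of Subspaces}
\label{sec:converse}

The first step replaces an arbitrary random variable by a random subspace. The following lemma is a dual form of the fact that Brascamp--Lieb inequalities on finite abelian groups are extremized by subgroups~\cite{christ}. A short proof by the known convolution method (cf.~\cite{launair}) is included.

\begin{lemma}
\label{lem:BL}
For every finitely valued $\rv W$ jointly distributed with $\rv X^n$, there is a random subspace $\rv Q\subseteq L_V$ such that, for all subspaces $L\subseteq L_V$,
\[
\EE\dim\rv Q=\tfrac1nI(\rv W\wedge\rv X^n),\qquad
\EE\dim(\rv Q\cap L)\ge\tfrac1nI(\rv W\wedge\rv X[L]^n).
\]
\end{lemma}

\begin{proof}
There are finitely many subspaces. By the separating hyperplane theorem, it suffices to show for all $\mu\in\mathbb R$ and $\lambda_L\ge0$ that
\begin{multline}
\sum_L\lambda_LI(\rv W\wedge\rv X[L]^n)-\mu I(\rv W\wedge\rv X^n)\\
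\le n\max_Q\Bigl[\sum_L\lambda_L\dim(Q\cap L)-\mu\dim Q\Bigr]. \label{eq:BL}
\end{multline}
With $\rv W_t:=(\rv W,\rv X^{t-1})$, the chain rule gives $I(\rv W\wedge\rv X^n)=\sum_tI(\rv W_t\wedge\rv X_t)$ and $I(\rv W\wedge\rv X[L]^n)\le\sum_tI(\rv W_t\wedge\rv X_t[L])$. We may therefore take $n=1$.

For a random vector $\rv Y$ in $\FF_q^d$, put $\Phi(\rv Y):=\mu H(\rv Y)-\sum_L\lambda_LH(\rv Y[L])$, and define $\Phi(\rv Y|\,\cdot\,)$ with conditional entropies. The left side of \eqref{eq:BL} is $\Phi(\rv X|\rv W)-\Phi(\rv X)$, which is at most $\max\Phi-\Phi(\rv X)$.

For independent $\rv Y,\rv Y'$ with sum $\rv Y^+$,
\begin{align*}
H(\rv Y)+H(\rv Y')&=H(\rv Y^+)+H(\rv Y|\rv Y^+),\\
H(\rv Y[L])+H(\rv Y'[L])&\ge H(\rv Y^+[L])+H(\rv Y[L]\,|\,\rv Y^+).
\end{align*}
Hence $\Phi(\rv Y)+\Phi(\rv Y')\le\Phi(\rv Y^+)+\Phi(\rv Y|\rv Y^+)$, and a sum of independent maximizers of $\Phi$ is a maximizer. So is a non-zero scalar multiple of a maximizer.

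By compactness there is a maximizer $\rv Y$ of largest entropy. For an independent copy $\rv Y'$ and a scalar $c\ne0$, we get $H(\rv Y+c\rv Y')\le H(\rv Y)=H(\rv Y+c\rv Y'|\rv Y')$. Thus $\rv Y+c\rv Y'$ is independent of $\rv Y'$, and the law of $\rv Y$ is invariant under translation by $c(y-y')$ for all $y,y'$ in its support. It follows that $\rv Y$ is uniform on a coset of a subspace.

Let $Q$ consist of the forms vanishing on that subspace. Then $H(\rv Y)=d-\dim Q$ and $H(\rv Y[L])=\dim L-\dim(Q\cap L)$. So $\max\Phi-\Phi(\rv X)$ equals the bracket in \eqref{eq:BL} for this $Q$.\qed
\end{proof}

For a random subspace $\rv Q$ and $C\subseteq V$, write
\[
\rv Q_C:=\rv Q\cap L_C,\qquad x(C):=\EE\dim\rv Q_C ,
\]
and abbreviate $\{i\}$ to $i$. The next bound is obtained by applying Lemma~\ref{lem:BL} to the no-helper case of \cite[Corollary~1]{chan19}. We give a direct derivation.

\begin{proposition}
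\label{pro:converse}
For a finite linear source, let $R\ge0$ and $k=\CS(R)$. There is a random subspace $\rv Q$ such that
\begin{subequations}
\label{eq:LP}
\begin{align}
x(V)&\le k+R, \label{eq:LP:a}\\
\sum_{C\in\cP}[x(C)-k]&\ge x(V)-k\qquad\text{for every partition $\cP$ of $V$.} \label{eq:LP:b}
\end{align}
\end{subequations}
In particular, $k\le x(C)\le k+R$ for every non-empty $C$.
\end{proposition}

\begin{proof}
Take a scheme with discussion rate at most $R$, along block lengths for which $\frac1n\log|K|$ converges to its key rate. Order the users arbitrarily, and put
\begin{gather*}
\rv W:=(\rv K,\rv F),\qquad\kappa:=H(\rv K|\rv F),\\
\phi_i:=\sum_{t:\,i_t=i}H(\rv F_t|\rv F^{t-1}),\qquad
\psi_i:=I(\rv W\wedge\rv U_i|\rv X^n,\rv U_{<i}).
\end{gather*}
Write $\phi(C)$ and $\psi(C)$ for the sums over $i\in C$, so that $\phi(V)=H(\rv F)$.

For non-empty $C$, the chain rule and Fano's inequality give $I(\rv W\wedge\rv U_C,\rv Z_C^n)\ge\phi(C)+\kappa-o(n)$. Since $\rv U_i$ is independent of $(\rv X^n,\rv U_{<i})$, we also have $I(\rv W\wedge\rv U_C|\rv Z_C^n)\le\psi(C)$. Therefore
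\begin{align*}
I(\rv W\wedge\rv Z_C^n)-\kappa&\ge\phi(C)-\psi(C)-o(n),\\
I(\rv W\wedge\rv X^n)-\kappa&\le\phi(V)-\psi(V)\le nR+o(n),
\end{align*}
where the second line uses $I(\rv W\wedge\rv X^n)+\psi(V)\le H(\rv W)=\kappa+\phi(V)$.

Sum the first line over $C\in\cP$, compare with the second, and apply Lemma~\ref{lem:BL}. This gives \eqref{eq:LP} up to $o(1)$, with $\kappa/n$ in place of $k$. By secrecy, $\kappa/n$ tends to the key rate. The distributions of $\rv Q$ form a compact set, so we may let $n\to\infty$ and then let the key rate tend to $\CS(R)$.

The last claim follows from \eqref{eq:LP:b} with $\cP=\{C,V\setminus C\}$, the monotonicity of $x$, and \eqref{eq:LP:a}.\qed
\end{proof}

It is tempting to let user $i$ keep $\rv Q_i$. The difficulty is that $\sum_{i\in C}\rv Q_i$ can be smaller than $\rv Q_C$.

\begin{example}
\label{eg:gap}
Let $\rv Z_1=\rv X_a+\rv X_b$, $\rv Z_2=(\rv X_a,\rv X_c,\rv X_e)$ and $\rv Z_3=(\rv X_b,\rv X_c,\rv X_e)$ for independent uniform symbols. The span of $\rv X_a+\rv X_b$, $\rv X_c$ and $\rv X_e$ satisfies \eqref{eq:LP} with $k=1$ and $R=2$. If each user keeps only $\rv Q_i$, then user~$1$ is independent of the others and no key is possible.
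\end{example}

\section{Main Results}
\label{sec:results}

The defect in Example~\ref{eg:gap} can be repaired for a set $C$ by splitting the missing forms among the members of $C$. There are exponentially many sets, but the following proof repairs only a laminar family of them, along which the costs telescope.

\begin{theorem}
\label{thm:reverse}
Every finite linear source with $m$ users satisfies the reverse duality with factor $m-1$, and linear compression suffices. That is,
\[
\tCS\bigl(\CS(R)+(m-1)R\bigr)\ge\CS(R)\qquad\text{for all }R\ge0.
\]
Consequently, $\CNI((m-1)R)\ge\CS(R)$ and
\[
\RS+\CS(\infty)\le\aS\le(m-1)\RS+\CS(\infty).
\]
\end{theorem}

\begin{proof}
Let $k=\CS(R)$, and use $\rv Q$ from Proposition~\ref{pro:converse} as the time-sharing variable. We maintain a linear compression and a partition $\cP$ of $V$ with $|\cP|\ge2$, such that every $C\in\cP$ is connected and satisfies
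\begin{subequations}
\label{eq:inv}
\begin{align}
\rv Q_C&\subseteq\rv T_C, \label{eq:inv:a}\\
\rho(C)-x(C)&\le(|C|-1)\,[x(C)-k]. \label{eq:inv:b}
\end{align}
\end{subequations}
These conditions hold initially, with $\rv T_i:=\rv Q_i$ and $\cP$ the partition into singletons.

\emph{Merging.} By \eqref{eq:inv:a}, the kernel of the addition map on $\bigoplus_{C\in\cP}\rv T_C$ contains the kernel of the addition map $\bigoplus_{C\in\cP}\rv Q_C\to\rv Q$. Taking expected dimensions and using \eqref{eq:LP:b},
\begin{equation}
\sum_{C\in\cP}\rho(C)-\rho(V)\ge\sum_{C\in\cP}x(C)-x(V)\ge(|\cP|-1)k. \label{eq:merge}
\end{equation}
By Lemma~\ref{lem:conn}(c), there is $\cS\subseteq\cP$ with $|\cS|\ge2$ whose union $D$ is connected. If $D=V$, stop.

\emph{Repairing.} If $D\ne V$, let $C_0$ maximize $x(C)$ over $C\in\cS$. For each value of $\rv Q$, extend a basis of $\rv Q_{C_0}$ to a basis of $\rv Q_D$. Write each new basis vector as $v=\sum_{i\in D}v_i$ with $v_i\in L_i$, and add $v_i$ to $\rv T_i$. Then replace the blocks in $\cS$ by $D$.

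The other blocks are unaffected, $D$ stays connected by Lemma~\ref{lem:conn}(a), and $\rv Q_D\subseteq\rv T_D$. To check \eqref{eq:inv:b}, work modulo $\rv Q_D$. Each old space $\rv T_C$ with $C\in\cS$ contributes at most $\dim\rv T_C-\dim\rv Q_C$ dimensions. The $|D|$ parts of each new vector sum to zero, so they contribute at most $|D|-1$ dimensions. The expected number of new vectors is $x(D)-x(C_0)$. Hence
\begin{align*}
\rho(D)-x(D)&\le\sum_{C\in\cS}(|C|-1)[x(C)-k]+(|D|-1)[x(D)-x(C_0)]\\
&\le(|D|-1)[x(C_0)-k]+(|D|-1)[x(D)-x(C_0)]\\
&=(|D|-1)[x(D)-k],
\end{align*}
where the second line uses $k\le x(C)\le x(C_0)$.

\emph{Termination.} Each repetition reduces $|\cP|$, so the procedure stops, and then $V$ is connected. Counting dimensions modulo $\rv Q$, with the last partition $\cP$,
\begin{align*}
\rho(V)&\le x(V)+\sum_{C\in\cP}[\rho(C)-x(C)]\\
&\le k+R+(m-|\cP|)R\;\le\;k+(m-1)R .
\end{align*}
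The reverse duality follows from \eqref{eq:achieve}, and its consequences follow from Proposition~\ref{pro:basic} and \eqref{eq:dual:a}.\qed
\end{proof}

N.b., the theorem also shows that interaction can reduce the discussion rate by a factor of at most $m-1$ for finite linear sources.

For several classes of sources there is no loss at all. A \emph{symmetry} of the source is a pair $(\Gamma,\pi)$, where $\Gamma$ is an invertible linear map of $L_V$, $\pi$ is a permutation of $V$, and $\Gamma L_i=L_{\pi(i)}$ for all $i$. The symmetry group is \emph{primitive} if the only partitions of $V$ preserved by all such $\pi$ are $\{V\}$ and the partition into singletons. For example, this holds if the users observe the coordinates of a uniform codeword of a linear code whose permutation group is doubly transitive.

\begin{theorem}
\label{thm:exact}
A finite linear source satisfies the reverse duality with factor $1$ in each of the following cases:
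\begin{enumerate}
\item[(a)] some user observes the entire source;
\item[(b)] the symmetry group is primitive;
\item[(c)] $m=3$.
\end{enumerate}
In case (c), for $\JGK\le k\le\CS(\infty)$, the smallest $R$ with $\CS(R)\ge k$ is
\begin{equation}
R^*(k):=\max\Bigl\{k-\JGK,\ \sum_{i<j}\bigl[k-I(\rv Z_i\wedge\rv Z_j)\bigr]^+\Bigr\}, \label{eq:three}
\end{equation}
where $[a]^+:=\max\{a,0\}$, and the smallest $\alpha$ with $\tCS(\alpha)\ge k$ is $k+R^*(k)$.
\end{theorem}

\begin{proof}
Let $k=\CS(R)$ and take $\rv Q$ from Proposition~\ref{pro:converse}. In cases (a) and (b) we use $\rv T_i:=\rv Q_i$. Then $\rho(V)\le k+R$, so by \eqref{eq:achieve} it suffices to show that $V$ is connected.

(a) If $L_o=L_V$, then $\rv T_i\subseteq\rv T_o$ and $\rho(i)=x(i)\ge k$ for all $i$. So every pair $\{o,i\}$ is connected, and Lemma~\ref{lem:conn}(b) applies.

(b) First replace $\rv Q$ by its image under an independent, uniformly random symmetry. This preserves \eqref{eq:LP} and makes $\rho$ invariant. By Lemma~\ref{lem:conn}(b), the maximal connected sets form a partition of $V$, which is then invariant too. Inequality \eqref{eq:merge} holds for the partition into singletons, so Lemma~\ref{lem:conn}(c) gives a connected set with at least two elements. By primitivity, $V$ is connected.

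(c) Write $J:=\JGK$ and $I_{ij}:=I(\rv Z_i\wedge\rv Z_j)=\dim(L_i\cap L_j)$. Counting dimensions inside $\rv Q$ gives
\[
x(1)+x(2)+x(3)\le2x(V)+J,\qquad x(i)+x(j)\le x(V)+I_{ij}.
\]
Proposition~\ref{pro:converse} gives $x(1)+x(2)+x(3)\ge x(V)+2k$ and $x(i)\ge k$. Therefore
\begin{align*}
x(V)+2k&\le2x(V)+J,\\
x(V)+3k&\le2x(1)+x(2)+x(3)\le2x(V)+I_{12}+I_{13},\\
2x(V)+4k&\le3x(V)+I_{12}+I_{13}+I_{23}.
\end{align*}
Since $x(V)\le k+R$, the first line gives $R\ge k-J\ge k-I_{ij}$. The other lines and their permutations show that $R$ is at least the sum of any two, or all three, of the numbers $k-I_{ij}$. Thus
\begin{equation}
R\ge R^*(\CS(R)). \label{eq:three:conv}
\end{equation}

For achievability, let $J\le k\le\CS(\infty)$ be arbitrary. By the classification of triples of subspaces \cite[Section~6.3]{etingof}, the source is a direct sum of independent components of two kinds. The first is a single symbol seen by a subset of the users. The second is a triple $(\rv X_a,\rv X_b,\rv X_a+\rv X_b)$, of which each user sees one entry. There are $J$ symbols seen by everyone and $w_e:=I_e-J$ symbols seen by exactly the pair $e$. Let $z$ be the number of triples, and put $k':=k-J$. By \eqref{eq:mmi}, the condition $k\le\CS(\infty)$ reads
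\[
2k'\le\textstyle\sum_ew_e+z,\qquad k'\le w_e+w_{e'}+z\quad(e\ne e').
\]
Put $z':=[2k'-\sum_e\min\{w_e,k'\}]^+$, so that $k'+z'=R^*(k)$. We have $z'\le z$. This follows from the first inequality if no $w_e$ exceeds $k'$, and from the second if exactly one does; otherwise $z'=0$.

Choose $0\le y_e\le\min\{w_e,k'\}$ with $\sum_ey_e=2k'-z'$. By time sharing, keep all $J$ common symbols, keep the symbols of pair $e$ at rate $y_e$, and keep triples at rate $z'$. The joint entropy rate is
\[
J+\textstyle\sum_ey_e+2z'=k+R^*(k).
\]
In \eqref{eq:mmi}, the partition into singletons gives $J+\frac12(\sum_ey_e+z')=k$, and the partition having the pair $e$ as a block gives $J+2k'-y_e\ge k$. Hence $\tCS(k+R^*(k))\ge k$. With \eqref{eq:three:conv}, this is the reverse duality with factor $1$.

Finally, $R^*$ is non-decreasing. By \eqref{eq:dual:b}, $\CS(R^*(k))\ge k$, and no smaller rate suffices by \eqref{eq:three:conv}. If $\tCS(\alpha)\ge k$, then $\CS(\alpha-k)\ge k$ by \eqref{eq:dual:b}, so $\alpha\ge k+R^*(k)$.\qed
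\end{proof}

N.b., the proofs of (a) and (b) apply to every solution of \eqref{eq:LP}. In those cases $\CS(R)$ is therefore the largest $k$ for which \eqref{eq:LP} is feasible, which is a finite linear program in the distribution of $\rv Q$.

It remains to show that the factor cannot always be $1$. Let $q=3$ and $V=\{0,1,2,3,4\}$. Let $\rv A,\rv B,\rv D\in\FF_3$ and $\rv S_0,\rv S_1,\rv S_2\in\FF_3^2$ be independent and uniform, and put $\rv S:=(\rv S_0,\rv S_1,\rv S_2)$. Define
\begin{equation}
\label{eq:source}
\begin{aligned}
\rv Z_j&:=\bigl(\rv B+j\rv A,\ \rv D,\ (\rv S_i)_{i\ne j}\bigr)\qquad(j=0,1,2),\\
\rv Z_3&:=(\rv A,\ \rv B,\ \rv S),\qquad
\rv Z_4:=(\rv A,\ \rv D-\rv B,\ \rv S).
\end{aligned}
\end{equation}
Here $\JGK=0$. The discussion scheme will exploit the parabola $\{(a,a^2)\}\subseteq\FF_3^2$, whose three points have only two images under each of the projections $(a,b)\mapsto b-ja$. This is Ruzsa's three-point example from the sums-differences problem; see~\cite{lemm}. The next lemma limits what compression can do with the same three projections.

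\begin{lemma}
\label{lem:ruzsa}
Let $\rv A,\rv B$ be independent and uniform on $\FF_3^n$. For $j=0,1,2$, let $\rv G_j$ be a function of $\rv B+j\rv A$, and put $\rv G:=(\rv G_0,\rv G_1,\rv G_2)$. Then
\[
5\sum_{j=0}^2H(\rv G_j)\le6H(\rv G)+3I(\rv G\wedge\rv A).
\]
\end{lemma}

\begin{proof}
The vectors $\rv Y_j:=\rv B+j\rv A$ are pairwise independent, their sum is zero, and their differences are $\pm\rv A$. Put $\tau:=\sum_jH(\rv G_j)-H(\rv G)$. For $\{i,j,l\}=\{0,1,2\}$, we have $\tau=I(\rv G_i,\rv G_l\wedge\rv G_j)\le I(\rv G_i,\rv G_l\wedge\rv Y_i+\rv Y_l)$. Hence
\begin{equation}
\label{eq:pairs}
\begin{gathered}
H(\rv Y_i+\rv Y_l|\rv G_i,\rv G_l)\le n-\tau,\qquad
H(\rv Y_j+\rv Y_l|\rv G_j,\rv G_l)\le n-\tau,\\
H(\rv Y_i-\rv Y_j|\rv G_i,\rv G_j)\ge n-I(\rv G\wedge\rv A),\qquad
H(\rv Y_l|\rv G_l)=n-H(\rv G_l).
\end{gathered}
\end{equation}
Mutually independent vectors $\rv N_i,\rv N_j,\rv N_l$ satisfy Ruzsa's triangle inequality~\cite{ruzsa}:
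\begin{align*}
H(\rv N_i+\rv N_l)+H(\rv N_j+\rv N_l)&\ge H(\rv N_i-\rv N_j)+H(\rv N_i+\rv N_l|\rv N_i-\rv N_j)\\
&\ge H(\rv N_i-\rv N_j)+H(\rv N_l).
\end{align*}
Take mutually independent copies of the three pairs $(\rv Y_0,\rv G_0)$, $(\rv Y_1,\rv G_1)$, $(\rv Y_2,\rv G_2)$, and apply this inequality conditionally on their second components. Each of the four resulting entropies involves at most two pairs, so by pairwise independence it equals the corresponding entropy in \eqref{eq:pairs}. This gives $2\tau\le H(\rv G_l)+I(\rv G\wedge\rv A)$. Sum over $l$.\qed
\end{proof}

\begin{theorem}
\label{thm:strict}
Let $\eta:=1-\frac23\log_32=0.5793\ldots$ For the five-user source \eqref{eq:source},
\begin{subequations}
\begin{align}
\CNI(2+\eta)&\ge6-\eta, \label{eq:strict:a}\\
\tCS(\alpha)&\le\tfrac35(\alpha+1)\qquad\text{for all }\alpha\ge0. \label{eq:strict:b}
\end{align}
\end{subequations}
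Hence \eqref{eq:dual:b} is strict at $\alpha=8$, even for non-interactive discussion:
\[
\tCS(8)\le5.4<5.42<\CNI\bigl(8-\tCS(8)\bigr).
\]
Moreover, there is a six-user linear source over $\FF_3$ with $\aS>\RNI+\CS(\infty)$.
\end{theorem}

\begin{proof}
\emph{Achievability.} Users $3$ and $4$ form, sample by sample,
\[
\rv Z_3':=(\rv B+\rv A^2,\ \rv S),\qquad\rv Z_4':=(\rv D-\rv B-\rv A^2,\ \rv S).
\]
We have $H(\rv Z_3',\rv Z_4')=8$ and $H(\rv Z_4'|\rv Z_3)=H(\rv Z_3'|\rv Z_4)=1$.

Let $j\in\{0,1,2\}$. Given $\rv Z_j$, either of $\rv Z_3',\rv Z_4'$ determines the other. Also, $\rv A$ is independent of $(\rv Z_j,\rv S_j)$, and $\rv A^2-j\rv A$ takes two values with probabilities $\frac13$ and $\frac23$. Thus
\[
H(\rv Z_3',\rv Z_4'|\rv Z_j)=H(\rv S_j)+H(\rv A^2-j\rv A)=2+\eta .
\]
Let users $3$ and $4$ simultaneously broadcast independent random bin indices of their sequences, each at a rate slightly above $1+\eta/2$. The Slepian--Wolf conditions~\cite{sw} hold at all five users, so everyone recovers both sequences. Hashing these as in~\cite{cn} gives a key whose rate approaches their joint entropy less the discussion rate, i.e., $8-(2+\eta)$. This proves \eqref{eq:strict:a}.

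\emph{Converse.} Consider any compression and put $\rv W:=\tZ_V$. For the partition $\cP=\{\{0\},\{1\},\{2\},\{3,4\}\}$, let
\[
\Delta:=\sum_{j=0}^2H(\tZ_j)+H(\tZ_3,\tZ_4)-H(\rv W)\ge3I(\tZ_V).
\]
By \eqref{eq:ML}, it suffices to show that $\Delta\le\frac95[H(\rv W)+n]$. From here on, $\rv A,\rv B,\rv D,\rv S$ denote the corresponding $n$-sequences.

Suppose first that the $\tZ_i$ do not depend on $\rv E:=(\rv S,\rv U_V)$. Write $H(\rv W)=\gamma+\xi+\zeta$, where
\[
\gamma:=I(\rv W\wedge\rv D)\le n,\qquad\xi:=I(\rv W\wedge\rv A|\rv D),\qquad\zeta:=H(\rv W|\rv A,\rv D).
\]
We have $H(\tZ_j)\le\gamma+H(\tZ_j|\rv D)$. Applying Lemma~\ref{lem:ruzsa} for each value of $\rv D$ gives
\begin{equation}
\sum_{j=0}^2H(\tZ_j)\le3\gamma+\tfrac65(\xi+\zeta)+\tfrac35\xi. \label{eq:sinks}
\end{equation}
Each of $(\rv A,\rv B)$ and $(\rv A,\rv D-\rv B)$ is independent of $\rv D$. So $I(\rv W\wedge\rv A)\le\xi$, and $H(\tZ_i|\rv A)=H(\tZ_i|\rv A,\rv D)\le\zeta$ for $i=3,4$. Hence $H(\tZ_3,\tZ_4)\le\xi+2\zeta$. Since also $H(\tZ_3,\tZ_4)\le H(\rv W)$,
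\begin{equation}
H(\tZ_3,\tZ_4)\le\tfrac35(\xi+2\zeta)+\tfrac25H(\rv W). \label{eq:speakers}
\end{equation}
Adding \eqref{eq:sinks} and \eqref{eq:speakers},
\begin{equation}
\Delta\le3\gamma+\tfrac{12}5(\xi+\zeta)-\tfrac35H(\rv W)
=\tfrac95H(\rv W)+\tfrac35\gamma\le\tfrac95H(\rv W)+\tfrac35n. \label{eq:core}
\end{equation}

In general, let $\Delta'$ be $\Delta$ with every entropy conditioned on $\rv E$. Applying \eqref{eq:core} for each value of $\rv E$ gives $\Delta'\le\frac95H(\rv W|\rv E)+\frac35n$. Furthermore,
\[
\Delta-\Delta'=\sum_{C\in\cP}I(\tZ_C\wedge\rv E)-I(\rv W\wedge\rv E).
\]
Expand $I(\rv W\wedge\rv E)$ by the chain rule over the independent components $\rv S_0,\rv S_1,\rv S_2$, $\rv U_0,\dots,\rv U_4$, in this order. The variable $\tZ_C$ depends on $\rv E$ only through the components observed in $C$. By independence, $I(\tZ_C\wedge\rv E)$ is at most the sum of the terms that belong to those components.

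Each $\rv S_i$ is observed in three blocks of $\cP$, and each $\rv U_i$ in one. Therefore $\Delta-\Delta'\le2\sigma$, where $\sigma:=I(\rv W\wedge\rv S)\le6n$. As $\sigma+H(\rv W|\rv E)\le H(\rv W)$,
\[
\Delta\le\tfrac95H(\rv W)+\tfrac15\sigma+\tfrac35n\le\tfrac95[H(\rv W)+n].
\]
This proves \eqref{eq:strict:b}. Strictness at $\alpha=8$ follows because $8-\tCS(8)\ge2.6>2+\eta$.

\emph{Six users.} Take $12$ independent copies of \eqref{eq:source}, and add a user $5$ who observes $65$ of the $72$ symbols in the copies of $\rv S$. Then $\CS(\infty)\le65$.

Use the scheme above, with both bin rates slightly above $15.5$. The pair $(\rv Z_3',\rv Z_4')$ now has entropy $96$. The original users can decode it because $12(2+\eta)<31$. User $5$ can too, because it needs rate $12$ from each sender and $96-65=31$ in total. Hence $\CS(\infty)=65$ and $\RNI\le31$.

For the converse, put user $5$ in the block $\{3,4\}$. Since $\tZ_5$ is a function of $\rv E$, the preceding argument applies with $12n$ in place of $n$, and gives $\tCS(\alpha)\le\frac35(\alpha+12)$. Thus $\aS\ge96+\frac13>\RNI+\CS(\infty)$.\qed
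\end{proof}

N.b., the scheme in \eqref{eq:strict:a} departs from compressed secret key agreement in only one respect. Users $0,1,2$ decode with their uncompressed observations, which are correlated with $\rv B+\rv A^2$ but are never recovered by the other users. By \eqref{eq:strict:b}, no choice of compression functions, at any block length, makes up for this.

\section{Conclusion and Extensions}
\label{sec:conclusion}

For finite linear sources with $m$ users, the duality of~\cite{chan17} holds in both directions up to a factor of $m-1$ in the discussion rate. It is exact for three users, for sources with an omniscient user, and under primitive symmetry. It is not exact for five users, whether or not interaction is allowed.

The factor $m-1$ is not claimed to be optimal, and Theorem~\ref{thm:exact} improves on it for $m=3$. The results do not decide whether the duality is exact for all finite linear sources with four users. The gap established in Theorem~\ref{thm:strict} is small, about one percent of the discussion rate, and is proved only over $\FF_3$. It would be interesting to know whether compression always comes within an absolute constant factor of the best \emph{non-interactive} discussion for finite linear sources. Extending Theorem~\ref{thm:reverse} to helpers would require a replacement for the partition formula \eqref{eq:mmi}, on which the merging step relies.

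\end{document}
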